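# On the Cost of $k$-WL Expressiveness: Almost Linear Graph Transformers for Monadically Stable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order graph transformers reach the expressive power of the $k$-dimensional Weisfeiler–Leman ($k$-WL) test by keeping a token for every $k$-tuple of nodes. The neighbor attention of Zhou, Yu and Wang (2024) performs one round of the test per layer, using $\Theta(n^{k+1})$ query–key pairs. We show that for every fixed $k$ and every fixed number of rounds, $n^{1+o(1)}$ tokens and pairs suffice on every monadically stable graph class. Such classes include planar and bounded-degree graphs. They also include dense families, such as map graphs and fixed powers of planar graphs, where the model can be far smaller than the edge set. The model is permutation invariant and has one head and width one. Its attention pattern is computed once from the topology, in time $n^{3+o(1)}$. We also prove a converse: on every other hereditary edge-stable class, the optimal cost is $\Theta(n^k)$ for $k\ge3$ and a sufficiently large constant number of rounds.

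## 1 INTRODUCTION

The Weisfeiler–Leman hierarchy is the usual yardstick for graph learning models, and transformers on node tuples can reach each of its levels. Their main drawback is cost. Dense attention between all $k$-tuples of an $n$-node graph evaluates $n^{2k}$ scores per layer.

On the theoretical side, Zhou et al. (2024, Theorem 4.2) showed that most of these scores are unnecessary. Their *neighbor attention* is permutation equivariant, simulates one round of $k$-WL per layer, and takes time $O(n^{k+1}kd)$ at width $d$. Pooling, or a folklore-type update (Maron et al., 2019), saves one more factor of $n$.

On the computational side, $n^k$ is still prohibitive. Zhou et al. (2024, Section 4.3) propose keeping only some of the tokens and ask for expressiveness guarantees. Existing selection rules use the sparsity of the input and are compared with weaker, local tests (Morris et al., 2022; Müller and Morris, 2024). This leaves open when the guarantee of neighbor attention itself can be had with an exponent independent of $k$, particularly for dense inputs.

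**Our Work.** We answer this question for all hereditary edge-stable classes and any fixed, sufficiently large number $T$ of rounds. Table 1 summarizes the results.

- In Section 3 we define a general family of equivariant sparse transformers. Cost $O(n^k)$ always suffices. For $k\ge3$ and large enough $T$, it is necessary on every hereditary edge-stable class that is not monadically stable.
- In Section 4 we prove our main result. On every monadically stable class and for every fixed $T$, *flip-tree attention* separates all graphs that any $T$-layer order-$k$ neighbor attention network separates, at total cost $n^{1+o(1)}$.
- The main difficulty is equivariance, since the efficient decompositions known for these classes make arbitrary choices. We construct canonical neighborhood covers of almost linear size, and a canonical strategy for the Flipper game that can be computed in almost cubic time.

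**Table 1.** Cost per layer for fixed $k$, $T$ and width. $\bar D$ is the average degree.

| Model | Inputs | Cost | Expressive power |
|---|---|---|---|
| Dense attention with indices (Zhou et al.) | all graphs | $O(n^{2k})$ | $\succeq k$-WL |
| Neighbor attention (Zhou et al.) | all graphs | $O(n^{k+1})$ | $k$-WL, one round per layer |
| Local neighbor attention (Zhou et al.) | all graphs | $O(n^k\bar D)$ | $\succeq\delta$-$k$-LWL |
| Pooled attention (Proposition 3.3) | all graphs | $O(n^k)$ | $\succeq T$ rounds of $k$-WL |
| **Flip-tree attention (Theorem 4.1)** | monadically stable | $n^{1+o(1)}$ | $\succeq T$ rounds of $k$-WL |
| Any equivariant scheme (Theorem 3.4) | other hereditary edge-stable | $\Omega(n^k)$ | $\succeq T_0$ rounds, $k\ge3$ |

## 2 PRELIMINARIES AND BACKGROUND

Graphs are finite and simple, with node labels in $\mathbb N$. A class $\mathcal C$ restricts only the topology, so labels are arbitrary. A class is *hereditary* if it is closed under induced subgraphs. Hidden constants may depend on $\mathcal C,k,T,\varepsilon$, and $n^{1+o(1)}$ means $O(n^{1+\varepsilon})$ for every $\varepsilon>0$. A construction is *canonical* if it commutes with isomorphisms.

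**$k$-WL test.** Let $k\ge2$. The color $c^0(\mathbf v)$ of a tuple $\mathbf v\in V(G)^k$ records its labels, equalities and adjacencies. If $\psi_i(\mathbf v,u)$ denotes $\mathbf v$ with its $i$-th entry replaced by $u$, then
$$c^{j+1}(\mathbf v)=\Big(c^j(\mathbf v),\big(\{\!\{c^j(\psi_i(\mathbf v,u)):u\in V(G)\}\!\}\big)_{i\in[k]}\Big).$$
A model *matches $T$ rounds of $k$-WL* on $\mathcal C$ if labeled graphs from $\mathcal C$ with equal outputs have equal histograms of $c^T$. The output of $T$ layers of neighbor attention is a function of this histogram.

**Flips.** We identify $G$ with its adjacency matrix. An *$m$-flip* of an induced subgraph $G[X]$ is a pair $f=(p,\varphi)$, where $p:X\to[m]$ is a coloring and $\varphi$ is a symmetric $0/1$ matrix on $[m]$. It produces the matrix
$$G^f(u,v)=G(u,v)\oplus\varphi(p(u),p(v)),\qquad u,v\in X.$$
This includes $u=v$, so $G^f$ may have loops. Loops do not affect distances.

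**Stability.** A *ladder of order $t$* in a $0/1$ matrix $A$ consists of $u_1,\dots,u_t$ and $v_1,\dots,v_t$ with $A(u_i,v_j)=1$ exactly when $i\le j$. A class is *edge-stable* if its adjacency matrices have ladders of bounded order. It is *monadically stable* if the same holds for every binary relation defined by a fixed first-order formula in node colorings of its graphs.

All nowhere dense classes are monadically stable (Adler and Adler, 2014). Substituting formulas shows that the property is preserved by induced subgraphs, complements, $m$-flips and $r$-th powers, for fixed $m,r$. Line graphs and $2$-degenerate graphs are edge-stable but not monadically stable.

We use three published results about these classes.

**Fact 2.1** (Dreier et al., 2024a). *If $\mathcal C$ is monadically stable and $\varepsilon>0$, then $|\{N(v)\cap S:v\in V(G)\}|=O(|S|^{1+\varepsilon})$ for all $G\in\mathcal C$ and nonempty $S\subseteq V(G)$.*

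In the *Flipper game*, the arena is initially $G$. In each round, Connector restricts the arena to one of its balls of a prescribed radius. Flipper then complements the adjacency between two node sets of his choice. He wins when one node remains.

**Fact 2.2** (Gajarský et al., 2023). *For every monadically stable $\mathcal C$ and every radius, Flipper has a strategy that wins on all $G\in\mathcal C$ in a bounded number of rounds, and whose moves are computable in time $O(n^2)$.*

The *star $\rho$-crossing of order $N$* has nodes $a_i,b_j$ and disjoint $\rho$-node paths $P_{ij}$, for $i,j\in[N]$. The first node of $P_{ij}$ is adjacent to $a_i$, and the last to $b_j$. The *clique $\rho$-crossing* also makes the neighborhood of each $a_i$ and each $b_j$ a clique. There are $\rho+2$ *layers*: the $a_i$, the $\rho$ path positions, and the $b_j$. A *flipped crossing* results from a flip whose color classes are the layers, with loops discarded.

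**Fact 2.3** (Dreier et al., 2024a,b). *If a hereditary edge-stable class is not monadically stable, then for some $\rho\ge1$ it contains flipped star or clique $\rho$-crossings of every order.*

## 3 THEORETICAL ANALYSIS OF EQUIVARIANT SPARSE TRANSFORMERS

We first specify which models are being compared. The proofs for this section are in Appendix B.1.

**Definition 3.1** (Token scheme). A *token scheme* assigns to each unlabeled $G\in\mathcal C$ a finite directed graph $D(G)$ with a root. Its vertices are *tokens*, and an arc leads from a query to a key. Tokens and arcs carry *tags*, and each token has a possibly empty tuple of *anchor* nodes. Isomorphisms of graphs must induce isomorphisms of these structures, compatibly with composition. The *cost* is the number of tokens and arcs.

A *network* on the scheme initializes each token from its *input*, which consists of its tag and the labels of its anchors. Each layer applies a shared function to the token's state and the multiset of pairs (arc tag, key state). The output is the final state of the root.

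Every such network is permutation invariant. The definition covers the neighbor, local neighbor, virtual tuple and simplicial attention of Zhou et al. (2024), with arbitrary equivariant structural encodings as tags.

Our upper bounds need only a scalar softmax head with a constant query and a residual connection:
$$x_\tau\ \leftarrow\ x_\tau+\beta\,\frac{\sum_{\tau\to\sigma}e^{\theta x_\sigma}x_\sigma}{\sum_{\tau\to\sigma}e^{\theta x_\sigma}}.\tag{1}$$
The fraction is zero if $\tau$ has no keys. In our schemes, inputs are integer vectors of fixed length that include the out-degree. We embed them by a linear form with rationally independent coefficients.

**Lemma 3.2.** *Draw $(\theta,\beta)$ independently for each layer from a distribution with a density. With probability one, simultaneously for all inputs, the new state in (1) determines the old state and the multiset of key states.*

Tuples that differ only in position $i$ share their $i$-th neighborhood. Pooling it once gives the following standard saving.

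**Proposition 3.3.** *On all graphs, $2T+1$ layers of cost $O(kn^k)$ match $T$ rounds of $k$-WL.*

Flipped crossings prevent any further saving.

**Theorem 3.4.** *Let $\mathcal C$ be hereditary and edge-stable, but not monadically stable. There is $T_0$ such that, for every $k\ge3$, every network that matches $T_0$ rounds of $k$-WL on $\mathcal C$ has worst-case cost $\Omega(n^k)$ on graphs with at most $n$ nodes. This holds at any depth and width.*

## 4 EFFICIENT AND EXPRESSIVE TRANSFORMERS ON MONADICALLY STABLE CLASSES

We now state the main result. The proofs for this section are in Appendix B.2.

**Theorem 4.1.** *Let $\mathcal C$ be monadically stable, and fix $k\ge2$ and $T\ge0$. There is a token scheme on $\mathcal C$ with the following properties.*

1. *Its cost is $n^{1+o(1)}$.*
2. *A single network with a constant number of layers (1) matches $T$ rounds of $k$-WL on all labeled graphs from $\mathcal C$.*
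3. *The scheme is computable deterministically in time $n^{3+o(1)}$.*

The scheme is a tree of constant height whose tokens are node sets and flips. We alternately flip the graph and cover it by sets of small radius, until only singletons remain. Throughout, put
$$r=(k+1)2^T,\qquad R=3r.$$

### 4.1 Canonical Covers

Call a family of symmetric $0/1$ matrices *tame* if it has no ladder of some order $t$ and, for every $\varepsilon>0$, the rows have $O(|S|^{1+\varepsilon})$ restrictions to each nonempty column set $S$.

By Fact 2.1, the matrices $G[X]$ with $G\in\mathcal C$ form a tame family. For fixed $M$ and $r$, so do the matrices $\mathbf 1[\operatorname{dist}_{G^f}(u,v)\le r]$, where $f$ is an $M$-flip of some $G[X]$. Indeed, this relation is first-order definable from colors, and its diagonal adds at most $|S|$ restrictions.

For a matrix $A$ on $X$ and a probability measure $\mu$ on $X$, let
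$$d_\mu(u,v)=\mu\{w:A(u,w)\ne A(v,w)\}.$$
For $Y\subseteq X$, let $\Pi(Y,\delta)$ be the partition of $Y$ into the connected components of the relation $d_\mu\le\delta$. It involves no arbitrary choices.

**Lemma 4.2.** *In a tame family, for $0<\delta\le1$, the partition $\Pi(Y,\delta)$ has $O(\delta^{-1-\varepsilon})$ parts. Each part has $d_\mu$-diameter at most $K\delta$, where $K=2(4t)^t$.*

Applying this to balls of comparable size gives the covers we need.

**Lemma 4.3** (Canonical covers). *Fix integers $M,r\ge1$. For $G\in\mathcal C$ and an $M$-flip $f$ of $G[X]$, a canonical partition $\mathcal Q$ of $X$ with the following properties is computable in time $O(|X|^3)$. For $Q\in\mathcal Q$, let $Y_Q$ be the set of nodes within distance $r$ of $Q$ in $G^f$. Then each $Y_Q$ lies in a ball of radius $3r$ of $G^f$, and $\sum_Q|Y_Q|=O(|X|^{1+\varepsilon})$.*

### 4.2 Canonical Flips

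Let Flipper win the game of radius $3R$ on $\mathcal C$ within $\ell$ rounds, and put $m=4^\ell$. Call $X\subseteq V(G)$ *$0$-shallow* if $|X|\le1$. Call it *$(j+1)$-shallow* if $G[X]$ has an $m$-flip in which every ball of radius $3R$ is $j$-shallow.

Shallowness depends only on $G[X]$. It passes to subsets, because restricting a flip can only shrink balls. Every arena of the game is an $m$-flip of an induced subgraph, so backward induction along the game shows that $V(G)$ is $\ell$-shallow.

An equivariant scheme cannot simply pick one winning flip, and there may be too many to keep them all. We therefore use a weaker invariant. Given constants $q_j$, call $X$ *locally $j$-shallow* if all its subsets with at most $q_j$ nodes are $j$-shallow.

**Lemma 4.4** (Canonical flips). *There are constants $q_0=2,q_1,\dots,q_\ell$ and $M$ with the following property. For $G\in\mathcal C$, $j<\ell$, and nonempty locally $(j+1)$-shallow $X$, there is a canonical nonempty set $\mathcal F_j(X)$ of at most $M$ flips of $G[X]$. Each has at most $M$ colors, and in each of them all balls of radius $R$ are locally $j$-shallow.*

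### 4.3 Flip-Tree Attention

**Definition 4.5** (Flip tree). The root is a *set token* of level $\ell$ with set $V(G)$. A set token of level $j+1$ with set $X$ has one *flip token* child for each $f\in\mathcal F_j(X)$. That child has one set token of level $j$ for each part $Q$ from Lemma 4.3, with set $Y_Q$. Every token attends to its children.

By induction, sets of level $j$ are locally $j$-shallow. Since $q_0=2$, the leaves are singletons.

Each node $v$ in the set of a set token $\tau$ has a *profile* $\pi_\tau(v)$. At the root it is the label of $v$. Descending through a flip $(p,\varphi)$ and a part $Q$ appends $p(v)$ and $\mathbf 1[v\in Q]$.

All tags record depth and out-degree. The tag of a flip token also records $\varphi$. A leaf with set $\{v\}$ is anchored at $v$, and its tag records the profile of $v$ except for the label.

**Lemma 4.6.** *The isomorphism type of the flip tree, together with its inputs, determines the histogram of $c^T$.*

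This lemma gives the expressiveness claim of Theorem 4.1. Combining that theorem with Section 3 yields a dichotomy.

**Corollary 4.7.** *Let $\mathcal C$ be hereditary and edge-stable, let $k\ge3$, and let $T$ be a sufficiently large constant. The optimal cost of matching $T$ rounds of $k$-WL on $\mathcal C$ is at most $n^{1+o(1)}$ if $\mathcal C$ is monadically stable, and is $\Theta(n^k)$ otherwise.*

Although the model stores no $k$-tuples, their representations remain available.

**Corollary 4.8.** *After one forward pass, an equivariant tuple embedding that determines $c^T(\mathbf v)$ can be computed on demand. The average cost over $\mathbf v\in V(G)^k$ is $n^{o(1)}$ operations. The embeddings of all tuples $(v,\dots,v)$ take $n^{1+o(1)}$ operations in total.*

## 5 CONCLUDING REMARKS

Among hereditary edge-stable classes, monadic stability determines whether a fixed number of rounds of $k$-WL requires $n^k$ attention pairs or almost linearly many. The input need not be sparse.

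The result is asymptotic, and its constants are far too large for direct use. The depth depends on $\mathcal C,k,T$, and we claim no almost linear bound when $T$ grows with $n$. Layer (1) uses exact real arithmetic, although comparing two outputs amounts to a tree isomorphism test and can be done with integers. Classes that are not edge-stable, such as unit interval graphs, are not covered by our dichotomy.

## A RELATED WORK

**Higher-Order Transformers.** Müller and Morris (2024) exceed $k$-WL with pure transformers of cost $O(n^{2k})$. Their cheaper variants keep tuples with few connected components, and their guarantees refer to the corresponding local tests. Yu et al. (2026) use attention aligned with the folklore test, which costs $n^k$ at the level of $k$-WL.

**Algorithms on Stable Classes.** First-order model checking is fixed-parameter tractable on nowhere dense classes (Grohe et al., 2017) and on monadically stable classes (Dreier et al., 2024a). Counting on nowhere dense classes is studied by van Bergerem and Schweikardt (2026). Model checking evaluates one formula, so its intermediate choices may be arbitrary. A WL histogram encodes infinitely many counting properties at once, and our model must also be equivariant.

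We take the alternation of flips and covers from Dreier et al. (2023). Bounding covers through short spanning trees follows Welzl (1988) and Dreier et al. (2024a). The diameter bound in Lemma 4.2 is a weighted form of a near-twin lemma of Gajarský and McCarty (2024).

**Canonical Strategies.** The closest predecessor of Lemma 4.4 is the work of Ohlmann et al. (2023), who obtain canonical, first-order definable Flipper strategies by model theory. Our procedure is explicit and needs only subgraph counts. Its analysis uses the good sets of Malliaris and Shelah (2014). It also uses the idea of replacing arbitrary flips by flips defined from a few neighborhoods (Bonnet et al., 2022).

**Other Techniques.** Lemma 3.2 is a genericity argument in the style of Amir et al. (2023). Lemma B.1 is a form of the homomorphism characterizations of Dvořák (2010) and Grohe (2020). The lower bound combines the graphs of Cai et al. (1992), the clique grouping of Nešetřil and Poljak (1985), and the support method of Anderson and Dawar (2017). Bhattacharyya (2026) also applies supports to neural architectures.

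## B PROOFS

### B.1 Proofs for Section 3

**Proof of Lemma 3.2.** Fix the earlier layers. Only countably many states occur, and by induction each determines the token's input. For a multiset $S$ of key states, the fraction in (1) is
$$a_\theta(S)=\frac{d}{d\theta}\log\sum_{y\in S}e^{\theta y},\qquad a_\theta(\emptyset)=0.$$
For distinct occurring pairs $(x,S)$ and $(x',S')$, consider the analytic function $x-x'+\beta(a_\theta(S)-a_\theta(S'))$.

If $x\ne x'$, it is nonzero at $\beta=0$. If $x=x'$, the out-degrees agree, so $|S|=|S'|>0$. Were the function identically zero, the two exponential sums would be proportional, and equal at $\theta=0$. Linear independence of exponentials would then give $S=S'$.

Each collision therefore occurs on a null set of parameters, and there are only countably many possible collisions. ∎

**Proof of Proposition 3.3.** Take a token for each $k$-tuple, anchored at the tuple and tagged with its equalities and adjacencies. For each $i\in[k]$ and each choice of the other $k-1$ entries, add a *line token* tagged $i$. A line attends to its $n$ tuples, a tuple attends to its $k$ lines, and the root attends to all tuples.

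By Lemma 3.2 and induction, the state of $\mathbf v$ after $2j$ layers determines $c^j(\mathbf v)$. After $2T+1$ layers the root determines the histogram. ∎

**Proof of Theorem 3.4.** Put $s=2k$. Let $G\in\mathcal C$ be a flipped $\rho$-crossing of large order $N$, as in Fact 2.3. It has $2N+\rho N^2$ nodes, so it suffices to show that $D(G)$ has cost at least $\binom Ns$.

*Step 1: two graphs on the index set.* For $e\in\{0,1\}$, define $H_e$ as follows. For $i\in[s]$, its $i$-th *fiber* consists of the pairs $(i,x)$ with $x\in\mathbb F_2^{[s]\setminus\{i\}}$ and $\sum_jx_j=e\cdot\mathbf 1[i=1]$. Join $(i,x)$ and $(j,y)$ when $i\ne j$ and $x_j=y_i$.

The zero vectors form an $s$-clique in $H_0$. The graph $H_1$ has no $s$-clique, since summing its $s$ parity constraints would give $0=1$. Pad both graphs with isolated nodes, and identify each node set with $[N]$.

Let $w\in\mathbb F_2^{E(K_s)}$ and $o\in[s]$ satisfy $\sum_jw_{ij}=\mathbf 1[i=1]+\mathbf 1[i=o]$ for all $i$. Let $\chi_w$ send $(i,x)$ to $(i,x+w_{i\cdot})$ and match the padding nodes in a fixed way. It is an isomorphism between $H_0$ and $H_1$ with fiber $o$ removed from both. A *position* is a restriction of some $\chi_w$ to fewer than $s$ nodes. The empty map is a position, by taking $w=0$ and $o=1$.

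A position of size at most $s-2$ avoids a second fiber $o'$. Let $w'$ be $w$ with entry $oo'$ toggled. Use $\chi_w$ outside fiber $o$ and $\chi_{w'}$ on fiber $o$. This gives a bijection extending the position, and adding any one of its pairs gives a position again. We call this the *extension property*.

*Step 2: two labelings that $k$-WL separates.* Define $G_e$ by labeling each node of $G$ with its layer. On $P_{ij}$, also record whether $i=j$ and whether $ij\in E(H_e)$.

Given the layers, the edges between consecutive layers of the unflipped crossing are definable without quantifiers. Following them links the first node $x_{ij}$ of $P_{ij}$ to $a_i$ and to $b_j$. The diagonal paths link $b_j$ to $a_j$. Composing binary relations needs only three variables. Hence a three-variable formula $I(x,u)$ of quantifier rank $O(\rho)$ expresses that $x=x_{ij}$ for some $ij\in E(H_e)$ and $u\in\{a_i,a_j\}$. Put
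$$E'(u,v):=u\ne v\wedge\exists x\,(I(x,u)\wedge I(x,v)),$$
$$C(x,y):=\forall u\,\big(I(x,u)\to\forall v\,(I(y,v)\to E'(u,v))\big).$$
All subformulas have at most three free variables, so three variable names suffice. The quantifier rank is at most some $T_0=O(\rho)$.

There are $k$ nodes $x_{ij}$ with $ij\in E(H_e)$ that pairwise satisfy $C$ exactly when $H_e$ has a $2k$-clique. By induction on rank, $c^{T_0}(\mathbf v)$ determines which $k$-variable formulas of rank at most $T_0$ hold at $\mathbf v$. Thus $G_0$ and $G_1$ have different histograms.

*Step 3: supports.* The alternating group $\Gamma$ on $[N]$ acts on $G$ by permuting all indices simultaneously. It therefore acts on $D(G)$. Suppose the cost is less than $\binom Ns$. Then the stabilizer of each token or arc has index less than $\binom Ns$.

For fixed $s$ and large $N$, every such subgroup lies between the pointwise stabilizer $\Gamma_{(\Delta)}$ and the setwise stabilizer of some $\Delta\subseteq[N]$ with $|\Delta|<s$ (Dixon and Mortimer, 1996, Theorem 5.2A).

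If the subgroup also contains $\Gamma_{(\Delta')}$ with $|\Delta'|<s$, then $\Delta\subseteq\Delta'$. Otherwise a $3$-cycle avoiding $\Delta'$ would move a point out of $\Delta$. Thus $\Delta$ is unique. We call it the *support* and denote it by $\operatorname{sp}$.

The support of an arc contains the supports of both endpoints. The indices of a token's anchors lie in its support, since $\Gamma_{(\Delta)}$ fixes no index outside $\Delta$.

*Step 4: the outputs agree.* We claim that, in every layer, the state of $\tau$ on $G_0$ equals the state of $g\tau$ on $G_1$ whenever $g\in\Gamma$ restricts to a position on $\operatorname{sp}(\tau)$. This holds initially because positions are partial isomorphisms.

For the induction step, put $\Delta=\operatorname{sp}(\tau)$. Consider one $\Gamma_{(\Delta)}$-orbit $O$ of keys of $\tau$, and choose $\sigma\in O$. List $\operatorname{sp}(\sigma)\setminus\Delta$ as a tuple $\mathbf b$. Then $|\Delta|+|\mathbf b|<s$.

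For an injective tuple $\mathbf c$ of the same length outside $\Delta$, set $\sigma_{\mathbf c}=\gamma\sigma$, where $\gamma\in\Gamma_{(\Delta)}$ sends $\mathbf b$ to $\mathbf c$. This is well defined, and it lists every element of $O$ equally often. Likewise, $\sigma'_{\mathbf d}=g\sigma_{g^{-1}\mathbf d}$ lists $gO$ with the same multiplicity as $\mathbf d$ ranges over injective tuples outside $g\Delta$.

Iterating the extension property gives a bijection $\mathbf c\mapsto\mathbf d$ for which $g|_\Delta\cup(\mathbf c\mapsto\mathbf d)$ is always a position. Extend this position to an even permutation. That permutation sends $\sigma_{\mathbf c}$ to $\sigma'_{\mathbf d}$, so their states agree by induction. The tags of the corresponding arcs agree by equivariance.

Taking all orbits, $\tau$ and $g\tau$ receive the same multiset, which proves the claim. The root has empty support, so the outputs on $G_0$ and $G_1$ agree. This contradicts Step 2. ∎

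### B.2 Proofs for Section 4

#### B.2.1 Canonical Covers

**Proof of Lemma 4.2.** Suppose there are $P\ge2$ parts, and choose one row from each. Their pairwise distances exceed $\delta$. By a union bound, some sample of $\lceil2\delta^{-1}\ln P\rceil$ columns from $\mu$ distinguishes all of them. Tameness gives $P=O((\delta^{-1}\ln P)^{1+\varepsilon'})$ for every $\varepsilon'>0$. This implies the first claim.

For the second, write $A[y]=\{w:A(y,w)=1\}$. Suppose $y_0,\dots,y_h$ have consecutive distances at most $\delta$, but $d_\mu(y_0,y_h)>K\delta$. After reversing the sequence if necessary, $Z_0=A[y_h]\setminus A[y_0]$ has measure greater than $(4t)^t\delta$.

Put $h_0=h$. For $0\le i<t$, let $h_{i+1}$ be the first index with
$$\mu(A[y_{h_{i+1}}]\cap Z_i)\ge\frac{\mu(Z_i)}{4t},$$
and put $Z_{i+1}=A[y_{h_{i+1}}]\cap Z_i$. Since $Z_i\subseteq A[y_{h_i}]\setminus A[y_0]$, we have $0<h_{i+1}\le h_i$. Also $\mu(Z_i)\ge4t\delta$ for $i<t$.

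By minimality, every $a\le h_{i+1}$ satisfies
$$\mu(A[y_a]\cap Z_i)\le\frac{\mu(Z_i)}{4t}+\delta\le\frac{\mu(Z_i)}{2t}.$$
Some $z_i\in Z_i$ therefore avoids all $A[y_{h_j}]$ with $i<j<t$. For $j\le i$, we have $z_i\in Z_j\subseteq A[y_{h_j}]$. The rows $y_{h_j}$ and columns $z_i$ form a ladder of order $t$, a contradiction. ∎

**Proof of Lemma 4.3.** Let $N=|X|$, and let $B(v)$ be the ball of radius $r$ around $v$ in $G^f$. Apply Lemma 4.2 to the matrix with rows $B(v)$ and the uniform measure. For each power of two $D\le N$, put
$$X_D=\{v:D\le|B(v)|<2D\}.$$
Let $\mathcal Q$ consist of all parts of the partitions $\Pi(X_D,D/(KN))$. This is canonical. Computing all balls and their pairwise symmetric differences takes time $O(N^3)$.

If $u,v$ lie in one part $Q\subseteq X_D$, then $|B(u)\triangle B(v)|\le D$. Both balls have at least $D$ elements, so they intersect. Thus $Q$ lies within distance $2r$ of $u$, and $Y_Q$ within distance $3r$.

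For the size bound, fix $D$ and give a pair $u,v\in X_D$ the weight $|B(u)\triangle B(v)|$. Take a minimum spanning forest of the pairs of weight at most $D/K$. Its trees span the parts $Q$. Adding one ball at a time along a tree shows that $|Y_Q|$ is at most $2D$ plus the weight of that tree.

Let $P_i$ be the number of components formed by pairs of weight at most $i$, for integers $0\le i\le D/K$. Lemma 4.2 with $\delta=(i+\frac12)/N$ gives $P_i=O((N/(i+1))^{1+\varepsilon})$. By Kruskal's algorithm, at most $P_i$ forest edges have weight greater than $i$. The total weight is therefore at most $\sum_iP_i=O(N^{1+\varepsilon})$.

There are $O((N/D)^{1+\varepsilon})$ parts, so the terms $2D$ also contribute $O(N^{1+\varepsilon})$. Summing over the $O(\log N)$ values of $D$ and adjusting $\varepsilon$ finishes the proof. ∎

#### B.2.2 Canonical Flips

**Proof of Lemma 4.4.** Suppose $q_j$ is defined, and put $b=1+Rq_j$. An *obstruction* to a flip $f$ is a tuple $\mathbf w\in X^b$ whose set $W$ of entries is not $j$-shallow, and for which $G^f[W]$ is connected with radius at most $R$.

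Suppose a ball of radius $R$ is not locally $j$-shallow. Take a violating subset and add shortest paths to the center. After repeating entries if necessary, this is an obstruction. It therefore suffices to find flips with no obstruction.

*Step 1: constants.* Let $\mathcal C$ have no ladder of order $t\ge2$. The *Littlestone dimension* of a set family is the largest depth of a complete binary tree of membership queries whose branches are all realized by members of the family. The neighborhoods of a graph in $\mathcal C$ have dimension at most some $\lambda=\lambda(t)$ (Hodges, 1997, Lemma 6.7.9).

By Ramsey's theorem, choose $J$ so that every coloring of the pairs of a $J$-set with $2^{16}m^4$ colors has a homogeneous subset of size $2t+1$. Define
$$s_0=0,\qquad s_{i+1}=s_i+b\,2^{4^{s_i}},\qquad q_{j+1}=s_J,\qquad\eta=\frac1{5s_J^2},\qquad\alpha=\eta^{b\lambda}.$$

*Step 2: the procedure.* Start with $\mathcal P_0=\{X\}$. At stage $i$, let $\Phi_i$ consist of all flips whose color classes are the parts of $\mathcal P_i$, under all numberings of the parts. If some have no obstruction, output all such flips and stop.

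Otherwise, let $\nu_f$ be uniform on the obstructions to $f$. Let $\mu_i$ be the law of $w_a$, where $f\in\Phi_i$ and $a\in[b]$ are uniform and $\mathbf w\sim\nu_f$. For the matrix $G[X]$ and the measure $\mu_i$, let $\mathcal P_{i+1}$ be the common refinement of $\mathcal P_i$ and $\Pi(X,\alpha/(2Kb|\Phi_i|))$.

By Lemma 4.2, any $u,v$ in the same part of $\mathcal P_{i+1}$ satisfy
$$\Pr_{\mathbf w\sim\nu_f}[G(w_a,u)\ne G(w_a,v)]\le\alpha/2\qquad\text{for all }f\in\Phi_i,\ a\in[b].\tag{2}$$
The procedure is canonical. Lemma 4.2 also bounds $|\mathcal P_i|$ and $|\Phi_i|$ by constants for $i\le J$. It remains to show that the procedure stops at one of the stages $0,\dots,J-1$. Suppose it does not.

*Step 3: majority sets.* Each $\nu_f$ can be conditioned on an event of probability at least $\alpha$ so that, for every $a$ and $v$, the bit $G(w_a,v)$ takes one value with probability at least $1-\eta$.

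To see this, suppose both values of some bit $G(w_a,v)$ have probability greater than $\eta$. Conditioning on one of them lowers the Littlestone dimension of the possible neighborhoods of $w_a$. The dimensions at other positions do not increase. After at most $b\lambda$ such steps, no such bit remains.

For the conditioned law, define the *majority set* of position $a$ as
$$\{v\in X:\Pr[G(w_a,v)=1]\ge1-\eta\}.$$
If it contains $u$ but not $v$, the probability in (2) is at least $\alpha(1-2\eta)>\alpha/2$. So every majority set for $f\in\Phi_i$ is a union of parts of $\mathcal P_{i+1}$.

*Step 4: a small sample.* We build lists $\mathcal M_i$ of at most $s_i$ sets, each a union of parts of $\mathcal P_i$. Start with the empty list. An *atom* of $\mathcal M_i$ is a class of nodes of $X$ with the same membership in all its sets.

There are at most $2^{4^{s_i}}$ symmetric $0/1$ functions $\xi$ on pairs of atoms. Flipping by such a $\xi$ produces $G^f$ for some $f\in\Phi_i$. For each $\xi$, fix a conditioned law from Step 3 and append its $b$ majority sets to the list. This defines $\mathcal M_{i+1}$.

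Now draw an obstruction $\mathbf w^{i,\xi}$ from each of these laws, independently, for all $i<J$. There are at most $s_J$ entries in total. Since $s_J^2\eta<1$, some outcome has the following property: for every entry $w$ and every entry $v$ of a later stage, $G(w,v)=1$ exactly when $v$ belongs to the majority set of $w$'s position.

Fix this outcome, and let $Z_i$ be the set of entries of stage $i$. For $i<i'$ we then have
$$G(w,v)=G(w,v')\quad\text{if }w\in Z_i\text{ and }v,v'\in Z_{i'}\text{ share an atom of }\mathcal M_{i'}.\tag{3}$$

The set $Z=\bigcup_iZ_i$ has at most $q_{j+1}$ nodes, so it is $(j+1)$-shallow. Let $g=(p,\varphi)$ be an $m$-flip of $G[Z]$ that witnesses this. Call two nodes *far* if their distance in $G^g$ exceeds $3$.

*Step 5: a conflict at every stage.* For each $i<J$, we claim that there are $u_i,u_i',v_i,v_i'\in Z_i$ such that:

- $u_i,u_i'$ share an atom of $\mathcal M_i$, and so do $v_i,v_i'$;
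- the pairs $u_i,v_i$ and $u_i',v_i'$ are both far;
- $G(u_i,v_i)=1$ and $G(u_i',v_i')=0$.

Otherwise, for each pair of atoms, $G$ is constant on the far pairs of $Z_i$ between them. Let $\xi$ be this constant, or $0$ if there is no such pair. After flipping by $\xi$, no far pair in $Z_i$ is adjacent.

The entries of $\mathbf w^{i,\xi}$ induce a graph of radius at most $R$ in that flip. They therefore lie in a ball of radius $3R$ of $G^g$, and so form a $j$-shallow set. This contradicts the definition of an obstruction and proves the claim.

*Step 6: the contradiction.* Color each pair $i<i'$ by the $16$ adjacencies in $G$ between the two quadruples, together with the $p$-colors of the first quadruple. Take a homogeneous set of size $2t+1$, drop its last index, and renumber the rest $1,\dots,2t$. Each of the sequences $u,u',v,v'$ now has constant $p$-color.

For sequences $x,y$ among these four, let $\gamma(x,y)$ be the common value of $G(x_i,y_{i'})$ for $i<i'$. The function $\gamma$ is symmetric. Indeed, if $\gamma(x,y)=1$ and $\gamma(y,x)=0$, then $x_1,x_3,\dots,x_{2t-1}$ and $y_2,y_4,\dots,y_{2t}$ form a ladder of order $t$. Symmetry and (3) give
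$$\gamma(u,v)=\gamma(u,v')=\gamma(v',u)=\gamma(v',u')=\gamma(u',v').$$

Far pairs are nonadjacent in $G^g$. Hence $\varphi$ equals $1$ on the colors of $u,v$, and $0$ on the colors of $u',v'$.

If the common value of $\gamma$ above is $0$, then $G^g(u_i,v_{i'})=1$ for all $i\ne i'$. The walk $u_1,v_2,u_3,v_1$ then shows that $u_1,v_1$ are not far. If the common value is $1$, the same argument applies to $u',v'$. Both cases contradict Step 5.

The procedure therefore stops, and we take $M$ large enough for all $j<\ell$. ∎

#### B.2.3 Expressive Power

An *$r$-pattern* $(F,L)$ consists of a simple graph $F$ with no path on more than $r$ nodes, and a set $L(a)$ of allowed labels for each node $a$. Its size is unrestricted. Its *count* in a matrix $A$ on a labeled set $X$ is
$$\sum_{h:V(F)\to X}\ \prod_{ab\in E(F)}A(h(a),h(b))\prod_{a\in V(F)}\mathbf 1[\operatorname{label}(h(a))\in L(a)].$$

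**Lemma B.1.** *If all $r$-patterns have equal counts in $G$ and $H$, where $r=(k+1)2^T$, then their histograms of $c^T$ agree.*

*Proof.* Give a pattern $k$ roots, which may coincide. Counting only maps that send the roots to $\mathbf v$ defines a function on the finite set $V(G)^k\sqcup V(H)^k$. Let $\mathcal H_j$ be the span of these functions over patterns with no root-free path on $2^j$ nodes.

This space contains the constants. It is closed under products: identify corresponding roots, intersect their lists and merge parallel edges. If a loop arises, the product is zero.

We show by induction that $\mathcal H_j$ contains the indicator of every color of $c^j$. For $j=0$, it contains the tests for equality, adjacency and labels, which suffice.

If $\phi\in\mathcal H_j$, then $\mathbf v\mapsto\sum_u\phi(\psi_i(\mathbf v,u))$ belongs to $\mathcal H_{j+1}$. To see this, make a new isolated node the $i$-th root. At most one old node ceases to be a root, so root-free paths have at most $2(2^j-1)+1$ nodes. Thus the multiplicities in the WL update belong to $\mathcal H_{j+1}$. Polynomial interpolation gives the indicators of their level sets. Multiplying these with the old color indicators gives the new ones.

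Finally, a path in a pattern for $\mathcal H_T$ has at most $k+(k+1)(2^T-1)<r$ nodes. Summing a color indicator over all tuples therefore gives the same linear combination of $r$-pattern counts in $G$ and in $H$. ∎

**Proof of Lemma 4.6.** For a set token $\tau$ with set $X$, consider pattern counts in $G[X]$, with the profiles $\pi_\tau$ as labels. We show by induction on the level that the subtree at $\tau$ determines all $r$-pattern counts.

At a leaf, the count is $1$ if $F$ is edgeless and every list contains the leaf's profile. Otherwise it is $0$.

At a higher level, take any child $f=(p,\varphi)$. For $u,v\in X$, write $e=\varphi(p(u),p(v))$. Then
$$G(u,v)=e+(1-2e)G^f(u,v),\qquad G^f(u,v)=e+(1-2e)G(u,v).\tag{4}$$
Split the maps $h$ according to $p\circ h$, and expand the product over edges by the first identity. The count in $G[X]$ becomes an integer combination of counts in $G^f$. The new patterns are spanning subgraphs of $F$ whose lists also prescribe $p$-colors. The coefficients depend only on $F$ and $\varphi$.

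Counts multiply over components, so consider a connected $r$-pattern and fix one of its nodes $a$. Any homomorphism $h$ to $G^f$ has its image within distance $r$ of $h(a)$. Exactly one part $Q$ contains $h(a)$, and the image then lies in $Y_Q$. The count is therefore the sum over $Q$ of the counts in $G^f[Y_Q]$ with the extra condition $h(a)\in Q$.

By the second identity in (4), each summand is an integer combination of counts in $G[Y_Q]$. All conditions on nodes can be read from the profiles at that grandchild, and the resulting expression is the same for every $Q$. This completes the induction.

At the root, the profiles are the original labels, so Lemma B.1 applies. ∎

This proof works for any choice of flips, provided the leaves are singletons. If the pattern size, label set, height and number of colors are bounded, only boundedly many patterns arise. The proof is then a dynamic program with $O(1)$ operations per token.

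#### B.2.4 The Main Theorem

**Proof of Theorem 4.1.** Both steps in Definition 4.5 are canonical. Isomorphisms act on the sequences of flips and parts that name the tokens, so the flip tree is a token scheme. Its height is $2\ell$.

*Cost.* Let $S_j$ be the total size of the sets at level $j$. Then $S_\ell=n$, and Lemmas 4.3 and 4.4 give $S_j=O(n^\varepsilon)S_{j+1}$. All sets are nonempty, so there are $O(n^{1+\ell\varepsilon})$ tokens and arcs. Neither $\ell$ nor the construction depends on $\varepsilon$, so the cost is $n^{1+o(1)}$.

*Expressiveness.* By Lemma 3.2, the state of the root after $2\ell$ layers determines the tree and its inputs up to isomorphism. Lemma 4.6 then applies.

*Construction time.* Apart from computing the measures $\mu_i$, a set token with set $X$ requires $O(|X|^3)$ operations. These sum to $n^{3+o(1)}$.

To compute $\mu_i$, we need the number of obstructions with $w_a=v$, for each flip $(p,\varphi)$, position $a$ and node $v\in X$. Being an obstruction depends only on $\varphi$ and on the equalities, adjacencies and $p$-colors of the tuple. As in the base case of Lemma B.1, each required number is a fixed linear combination of counts of patterns with at most $b$ nodes. These counts are taken in $G$, with boundedly many labels encoding $X$, $p$ and $v$.

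We evaluate them on one auxiliary tree, which need not be canonical. Let $b^*$ be the largest $b$ used at any level. Use Lemma 4.3 with $r=b^*$, and Flipper's strategy from Fact 2.2 with radius $3b^*$.

Each auxiliary set token carries a game position whose arena contains its set. Its only flip is the accumulated flip of that position, restricted to the set. Each resulting $Y_Q$ lies in a ball of radius $3b^*$ of the arena. Let Connector choose that ball and let Flipper reply; this gives the position for $Y_Q$.

After boundedly many levels all sets are singletons. By the cost calculation above, the auxiliary tree has size $n^{1+o(1)}$. Its moves and covers take time $n^{3+o(1)}$ to compute.

The dynamic program following the proof of Lemma 4.6 now gives each required count in time $n^{1+o(1)}$. We need $O(\sum_jS_j)=n^{1+o(1)}$ counts. They are exact, so the choices made in the auxiliary tree do not affect the flip tree. All integers and fractions involved have $O(\log n)$ bits. The total time is $n^{3+o(1)}$. ∎

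**Proof of Corollary 4.8.** Given $\mathbf v$, replace the label of each node $u$ by
$$2^k\operatorname{label}(u)+\sum_{i:\,v_i=u}2^{i-1},$$
and use the resulting output as the embedding.

Equal embeddings imply equal histograms for the marked graphs. In each of them, exactly one tuple has the $i$-th mark in position $i$ for all $i$. These two tuples therefore have the same color, and they still do when the marks are erased.

Run one pass without marks, storing the numerator and denominator in (1) for every token and layer. Let $w(u)$ be the number of leaves anchored at $u$. Marking $\mathbf v$ changes only the leaves anchored at its entries and their ancestors. Each token has at most one parent, so updating the stored sums takes $O(\sum_iw(v_i))$ operations. Both bounds follow from $\sum_uw(u)=n^{1+o(1)}$. ∎
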